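# Exact conditions for consistency of smoothing spline estimates of non-stationary velocity fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time-dependent velocity field on $[0,1]^d$ is estimated by fitting a smoothing spline of order $k>d/2$ to each frame of particle data, truncating it, and averaging over time with a kernel. Kohler and Krzyżak gave sufficient conditions for $L_2$ consistency of this estimate. We replace their eighth moment by uniform square integrability and their continuity assumption by continuity in measure with respect to time, and we determine which parameters give consistency. Suppose that $k\ge2$, that the parameters are non-random and common to all frames, that smoothing parameter and bandwidth tend to zero, and that the truncation level diverges at most polynomially in the sample size. Then two explicit conditions, one on the sample size and one on the drift of the particle distribution, are necessary and sufficient for consistency in all such models. Necessity persists for noiseless data and independent frames. We also give sufficient conditions for data-dependent smoothing parameters, and rates of convergence for smooth fields.

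*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Consistency, distribution drift, leverage, particle tracking velocimetry, rate of convergence, smoothing splines.

# 1 Introduction

Particle tracking velocimetry records, frame by frame, the positions and velocities of tracers suspended in a fluid (see, e.g., Lüthi, Tsinober and Kinzelbach (2005)). The positions are scattered and the velocities are noisy. Recovering the velocity field is therefore a regression problem in which both the regression function and the design distribution change with time.

Kohler and Krzyżak (2010) proposed to fit a smoothing spline of order $k$ with parameter $\lambda$ to the $n$ particles of each frame, to truncate it at a level $\beta$, and to average over neighbouring frames. Let $\delta$ be the total variation drift of the design within the averaging window. For continuous fields on $[0,1]^d$ and velocities with bounded eighth moments they proved consistency under conditions which include
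$$\frac{n\lambda^{d/(2k)}}{\beta^{4+d/k}\log(n\beta)}\to\infty\qquad\text{and}\qquad\beta^2\delta\to0 .$$

For a single sample with arbitrary design, consistency of smoothing splines was shown by Kohler and Krzyżak (2001), and rates optimal up to a logarithm by Kohler, Krzyżak and Schäfer (2002). Bounds without logarithms for kernel ridge regression are due, among others, to Steinwart, Hush and Scovel (2009) and Mourtada and Rosasco (2022). The latter bound contains a factor of order $(1+1/(n\lambda))^2$. Vogt (2012) studied kernel estimates for locally stationary series. Brock and Nagler (2026) obtained fast rates for weighted risk minimization when $L_2$ distances at different times are comparable. We know of no earlier exact condition for splines that involves a growing truncation level or a drifting design.

In this paper we show that the two conditions above can be replaced by
$$\min\{\beta^{2-d/k}\lambda^{-d/(2k)},\ \lambda^{-1}\}=O(n)$$
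and by the requirement that $\delta/\lambda$ stay bounded whenever $\beta^2\delta$ stays away from zero. This holds for non-random parameters satisfying the basic condition (S) below. It needs only uniform square integrability of the velocities and continuity in measure of the field with respect to time (Theorem 1). For $k\ge2$, which is automatic if $d\ge2$, neither condition can be weakened (Theorem 2). For data-dependent $\lambda$ we improve the earlier condition too, but do not claim sharpness. Under smoothness and conditional moment assumptions we add rates of convergence (Theorem 3).

The upper bounds use the leave-one-out method of Forster and Warmuth (2002), Mourtada, Vaškevičius and Zhivotovskiy (2021) and Mourtada and Rosasco (2022). The new ingredient is a count of the points of high leverage, which are far fewer than the degrees of freedom of the spline suggest. That rare design points can spoil least squares is familiar from linear regression (cf. Shamir (2015)). For the lower bound we construct designs on which the spline overshoots systematically, so that averaging cannot help. The gain from averaging undersmoothed fits in Theorem 3 is known in the stationary case from Zhang, Duchi and Wainwright (2015) and Shang and Cheng (2017).

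# 2 Definition of the estimates

Let $(X_t,Y_t)$, $t\in[0,1]$, be $\mathbb R^d\times\mathbb R^d$-valued random vectors. Let $\mu_t$ be the distribution of $X_t$, and fix versions $m(t,x)=\mathbf E\{Y_t|X_t=x\}$. At time $t_j=j/N$ $(j=0,\dots,N)$ we observe a frame of $n_j$ pairs $(X_i^{(j)},Y_i^{(j)})$, where $n_j$ is non-random.

Let $k$ be an integer with $2k>d$, and let $W^k$ be the space of real functions on $\mathbb R^d$ whose weak derivatives of order $k$ are square integrable. Put
$$J_C^2(v)=\sum_{\alpha_1+\dots+\alpha_d=k}\frac{k!}{\alpha_1!\cdots\alpha_d!}\int_C|\partial^\alpha v|^2\,dx,\qquad J=J_{\mathbb R^d}.$$
For each component of the velocity separately, let $f_j$ minimize
$$\frac1{n_j}\sum_{i=1}^{n_j}|Y_i^{(j)}-f(X_i^{(j)})|^2+\lambda_jJ^2(f)\tag{1}$$
over $W^k$. A minimizer exists (cf. Duchon (1977)). It is unique up to a polynomial of degree less than $k$ vanishing at the design points, and any measurable choice is allowed.

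Let $T_\beta z=\max\{-\beta,\min\{z,\beta\}\}$. Let the kernel $K$ satisfy $c_1I_{[-a_1,a_1]}\le K\le c_2I_{[-a_2,a_2]}$ with positive constants. The estimate of Kohler and Krzyżak (2010) is
$$\hat m_N(t,x)=\sum_{j=0}^NW_j(t)\,T_\beta f_j(x),\qquad W_j(t)=\frac{K((t-t_j)/h)}{\sum_lK((t-t_l)/h)}.\tag{2}$$
Only frames in $I_N(t)=\{j:|t-t_j|\le a_2h\}$ contribute. If $1/N\le a_1h\le1$, at least $a_1Nh/2$ frames lie within $a_1h$ of $t$, and hence
$$W_j(t)\le \frac{2c_2}{c_1a_1Nh}.\tag{3}$$
The risk is
$$R_N(t)=\mathbf E\int\|\hat m_N(t,x)-m(t,x)\|_2^2\,\mu_t(dx).$$

# 3 Main theoretical results

We use the following assumptions.

(A1) $X_t\in[0,1]^d$ a.s. for all $t$.

(A2) Frame $j$ consists of independent copies of $(X_{t_j},Y_{t_j})$. Different frames may depend on each other in any way.

(A3) The family $\{\|Y_t\|_2^2:t\in[0,1]\}$ is uniformly integrable.

(A4) For every $t$, $m(s,\cdot)\to m(t,\cdot)$ in $\mu_t$-measure as $s\to t$.

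Let $n_j\ge n$ and $0<\lambda\le\lambda_j\le\bar\lambda$. The numbers $n,\lambda,\bar\lambda,\beta,h$ depend on $N$, and limits refer to $N\to\infty$. In Theorems 1 and 2 we assume
$$\beta\to\infty,\quad\bar\lambda\to0,\quad h\to0,\quad a_1Nh\ge1,\quad\log\beta=O(\log n).\tag{S}$$
Write $d_{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. For a sequence $\delta=\delta_N\ge0$ consider the conditions
$$\min\{\beta^{2-d/k}\lambda^{-d/(2k)},\ \lambda^{-1}\}=O(n),\tag{C1}$$
$$\text{for every }\epsilon>0,\ \ \delta/\lambda\text{ is bounded on }\{N:\beta^2\delta\ge\epsilon\}.\tag{C2}$$

**Remark 1.** Under (S), condition (C1) implies $n\lambda^{d/(2k)}\to\infty$, and (C2) implies $\delta\to0$. Each of $\beta^2\delta\to0$ and $\delta=O(\lambda)$ implies (C2). Multiplying $\delta$ by a positive constant does not affect (C2).

**Theorem 1** *Assume (A1)–(A4) and (S). Fix $t\in[0,1]$, and let $\max_{j\in I_N(t)}d_{TV}(\mu_t,\mu_{t_j})\le\delta$, where $\delta$ satisfies (C2). Then $R_N(t)\to0$ in each of the following cases.*

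*(a) The $\lambda_j$ are non-random and (C1) holds.*

*(b) The $\lambda_j\in[\lambda,\bar\lambda]$ depend on the data in an arbitrary measurable way, and*
$$\frac{\beta^2\log\beta}{n\lambda^{d/(2k)}}\to0.\tag{4}$$

**Remark 2.** The hypotheses of Theorem 1 in Kohler and Krzyżak (2010) imply those of both (a) and (b). Here we read their drift condition on the window $I_N(t)$ and include $a_1Nh\ge1$, as their proof does. Their restriction on the largest sample size is not needed for non-random $n_j$.

**Theorem 2** *Let $k\ge2$, let $n_j=n$ and $\lambda_j=\lambda$ be non-random, and assume (S). Let $\omega$ be continuous, nondecreasing and concave on $[0,\infty)$ with $\omega(0)=0$, and put $\delta=\omega(h)$. The following are equivalent.*

*(i) $R_N(t)\to0$ for all $t$ in every model satisfying (A1)–(A4) and*
$$d_{TV}(\mu_s,\mu_{s'})\le\omega(|s-s'|)\qquad(s,s'\in[0,1]).\tag{5}$$

*(ii) Conditions (C1) and (C2) hold.*

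*If (ii) fails, there are distributions $\mu_s$ satisfying (5), a bounded continuous function $m$ not depending on time, and a time $t$, such that $\limsup R_N(t)>0$ for $Y_s=m(X_s)$, whatever the dependence between the frames. If (C1) fails, $\mu_s$ can be taken independent of $s$.*

**Remark 3.** Let $\beta=n^x$ and $\lambda=n^{-y}$ with $x,y>0$, and let there be no drift. The exact region of consistency is
$$y\le1\qquad\text{or}\qquad(2-d/k)\,x+dy/(2k)\le1,$$
boundary included. The earlier theorem covers $(4+d/k)x+dy/(2k)<1$. In particular the classical condition $n\lambda^{d/(2k)}\to\infty$ is necessary but not sufficient.

For rates we fix $L>0$, $D\ge1$, $\gamma\in(0,1]$ and $p\ge2$ with $p>2k/(2k-d)$, and assume for all $s,t$:

(B1) Each component $v$ of $m(t,\cdot)$ lies in $W^k$, with $J(v)\le L$ and $|v|\le L$ on $[0,1]^d$.

(B2) $\int\|m(s,x)-m(t,x)\|_2^2\,\mu_t(dx)\le L^2|s-t|^{2\gamma}$.

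(B3) $\mathbf E\{\|Y_t-m(t,X_t)\|_2^p\,|X_t\}\le L^p$ a.s.

**Theorem 3** *Assume (A1), (A2) and (B1)–(B3). Let $n_j=n$, $\beta=2L$ and $1/N\le a_1h\le1$, and let $\lambda_j=\lambda\in[1/n,1]$ be non-random. The constants below depend only on $d,k,L,D,\gamma,p$ and $K$.*

*(a) If $\mu_t(A)\le D\mu_{t_j}(A)+\delta$ for all Borel sets $A$ and all $j\in I_N(t)$, then*
$$R_N(t)\le c\Big(\lambda+\frac1{n\lambda^{d/(2k)}}+h^{2\gamma}+\delta\Big).$$
*If the frames are independent, the second term may be divided by $Nh$.*

*(b) Consider the models in which also $\mu_t\le D\mu_s$ for all $s,t$. The minimax value of $\sup_tR_N(t)$ has order $n^{-2k/(2k+d)}+N^{-2\gamma}$, and (2) attains it for suitable $\lambda$ and $h$. For independent frames the minimax value is at least a constant times*
$$r_{n,N}=(nN)^{-2k/(2k+d+k/\gamma)}+N^{-2\gamma},$$
*and (2) attains $c\,(r_{n,N}+1/n)$, which is optimal whenever $r_{n,N}\ge1/n$.*

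# 4 Application to three-dimensional flows

Take $d=3$ and $k=2$. The earlier theorem requires $n\lambda^{3/4}$ to grow faster than $\beta^{11/2}\log(n\beta)$. The exact requirement (C1) is that $n\lambda^{3/4}$ be at least of order $\min\{\beta^{1/2},\lambda^{-1/4}\}$. Discontinuous fields are now admitted: the moving shear layer $m(t,x)=(0,\operatorname{sign}(x_1-t),0)$ with uniformly distributed tracers satisfies (A4).

Passive tracers seeded uniformly in an incompressible flow in a closed tank remain uniformly distributed. For $\gamma=1$ and $p>4$, Theorem 3 then gives the rate $n^{-4/7}+N^{-2}$ under any dependence between frames. For independent frames it gives $(nN)^{-4/9}+N^{-2}+n^{-1}$, which is optimal if $N\le n^{5/4}$. Independence is an idealization when the same particles appear in successive frames.

# 5 Proofs

It suffices to treat one component of the velocity. In the lower bounds the other components are set to zero. Unless stated otherwise, $c$ denotes positive constants depending only on $d$ and $k$. We put $r=d/(2k-d)$ and $\|v\|_n^2=n^{-1}\sum_iv(X_i)^2$, and let $\Pi$ be the space of polynomials of degree less than $k$.

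By the Sobolev and Bramble–Hilbert inequalities (Brenner and Scott (2008), Chapter 4), for every cube $C$ of side $\Delta$ and every $v\in W^k$ there is $\pi\in\Pi$ with
$$\sup_C|v-\pi|^2\le c\,\Delta^{2k-d}J_C^2(v).\tag{6}$$

For $x_1,\dots,x_n\in[0,1]^d$ and $\kappa>0$ let $Q(v)=\sum_iv(x_i)^2+\kappa J^2(v)$, with bilinear form $Q(\cdot,\cdot)$. The minimizers $f$ of $\sum_i(y_i-f(x_i))^2+\kappa J^2(f)$ are characterized by
$$Q(f,v)=\sum_iy_iv(x_i)\qquad(v\in W^k).\tag{7}$$
Hence $(f(x_i))_i=Hy$ for a symmetric matrix $0\le H\le I$, the minimum equals $y^T(I-H)y$, and, with $0/0=0$,
$$y^THy=Q(f)=\sup_v\Big(\sum_iy_iv(x_i)\Big)^2\Big/Q(v).\tag{8}$$
The *leverage* of a point $x$ is $\Lambda(x)=\sup_vv(x)^2/Q(v)\in(0,\infty]$. Let $\Lambda_i$ be the leverage of $x_i$ computed from the other $n-1$ points with the same $\kappa$. By (8), $H_{ii}=\Lambda_i/(1+\Lambda_i)$.

We first prove five auxiliary results.

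**Lemma 1** *For all designs and all $\kappa,a>0$,*
$$\operatorname{tr}H\le c\big(1+(n/\kappa)^{d/(2k)}\big),\qquad\#\{i:\Lambda_i>a\}\le c\max\{1,1/a\}\big(1+(a\kappa)^{-r}\big).$$

**Proof.** Partition $[0,1]^d$ into cubes of side $1/q$, where $q=\lceil(n/\kappa)^{1/(2k)}\rceil$. Let the cube $C$ contain $n_C$ design points, and let $P$ be the orthogonal projection of $\mathbb R^{n_C}$ onto the restrictions of $\Pi$ to these points. By (6), each $v$ has a $\pi\in\Pi$ with $\sup_C|v-\pi|^2\le\vartheta Q(v)$, where $\vartheta=cq^{d-2k}/\kappa$. For $x_i\in C$,
$$\pi(x_i)^2\le P_{ii}\sum_{x_l\in C}\pi(x_l)^2\le2P_{ii}(1+n_C\vartheta)Q(v).$$
So $H_{ii}\le4P_{ii}(1+n_C\vartheta)+2\vartheta$. Since $\operatorname{tr}P\le\dim\Pi$ and $n\vartheta\le cq^d$, summation gives $\operatorname{tr}H\le cq^d$.

Now keep only the $s$ points with $\Lambda_i>a$, and replace $\kappa$ by $a'\kappa$, where $a'=\max\{a,1\}$. This multiplies each leave-one-out quadratic form by at most $a'$. So all new leverages exceed $a/a'=\min\{a,1\}$, and all diagonal entries of the new matrix $H$ exceed $\min\{a,1\}/2$. The trace bound for the reduced design gives
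$$s\min\{a,1\}\le c\big(1+(s/(a'\kappa))^{d/(2k)}\big).$$
Solving for $s$ proves the second assertion. □

**Lemma 2** *Let $X\in[0,1]^d$ and $Y=g(X)+\xi+\zeta$, where $g\in W^k$, $\mathbf E\{\xi|X\}=0$ and $\mathbf E\{\xi^2|X\}\le\sigma^2$. Let $f$ be the spline fitted to $n$ independent copies, independent of $(X,\xi,\zeta)$, with a possibly random parameter $\hat\lambda\in[\lambda,\bar\lambda]\subset(0,1]$. Put*
$$u=f-g,\qquad\mathcal E=\|u\|_n^2+\hat\lambda J^2(u),\qquad\mathcal R=\mathbf E\zeta^2+\bar\lambda J^2(g)+\frac{\sigma^2}{n\lambda^{d/(2k)}}.$$
*Then $\mathbf E\mathcal E\le c\mathcal R$. If $\hat\lambda$ is non-random and $\Lambda$ is computed with $\kappa=n\hat\lambda$, then for $a>0$*
$$\mathbf E\{u(X)^2I_{\{\Lambda(X)\le a\}}\}\le c(1+a)^2\mathcal R,\tag{9}$$
$$\mathbf P\{\Lambda(X)>a\}\le\frac cn\max\{1,1/a\}\big(1+(an\lambda)^{-r}\big).\tag{10}$$

**Proof.** Let $\kappa=n\hat\lambda$, and let $J(\cdot,\cdot)$ be the bilinear form of $J^2$. By (7),
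$$Q(u,v)=\sum_i(\xi_i+\zeta_i)v(X_i)-\kappa J(g,v).$$
Take $v=u$ and use (8) and the Cauchy–Schwarz inequality. With $\boldsymbol\xi=(\xi_i)_i$ we get
$$n\mathcal E=Q(u)\le2\boldsymbol\xi^TH\boldsymbol\xi+2\sum_i\zeta_i^2+2\kappa J^2(g).\tag{11}$$
By (8) the first term decreases in $\kappa$, so it is at most its value at $\kappa=n\lambda$. There its expectation is at most $2\sigma^2\mathbf E\operatorname{tr}H$. Lemma 1 yields $\mathbf E\mathcal E\le c\mathcal R$.

Let $\hat\lambda$ be non-random. Add $(X,Y)$ to the sample, keep $\kappa$, and call the resulting objects $f^+,u^+,H^+$. Subtracting the two versions of (7) gives
$$Q(f^+-f,v)=(Y-f^+(X))\,v(X).$$
Suppose that $\Lambda=\Lambda(X)<\infty$ and take $v=f^+-f$. Since $v(X)^2\le\Lambda Q(v)$, we obtain $|f^+(X)-f(X)|\le\Lambda|Y-f^+(X)|$. Therefore
$$|u(X)|\le(1+\Lambda)\big(|u^+(X)|+H^+_{n+1,n+1}|\xi+\zeta|\big),$$
and the left side of (9) is at most
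$$3(1+a)^2\big(\mathbf Eu^+(X)^2+\sigma^2\mathbf EH^+_{n+1,n+1}+\mathbf E\zeta^2\big).$$
By exchangeability, $\mathbf Eu^+(X)^2=\mathbf E\|u^+\|_{n+1}^2$ and $\mathbf EH^+_{n+1,n+1}=\mathbf E\operatorname{tr}H^+/(n+1)$. Now (11) for $n+1$ points and Lemma 1 prove (9). Likewise $\mathbf P\{\Lambda(X)>a\}=\mathbf E\#\{i\le n+1:\Lambda_i>a\}/(n+1)$, which proves (10). □

**Lemma 3** *Let $\mu$ be a probability measure on $[0,1]^d$ with support $S$. There is $c_\mu\ge1$ with the following property. If $X_1,\dots,X_n$ are independent with a law $\mu'$ on $[0,1]^d$ such that $d_{TV}(\mu,\mu')\le1/c_\mu$, then with probability at least $1-c_\mu e^{-n/c_\mu}$*
$$\sup_Sv^2\le c_\mu\big(\|v\|_n^2+J^2(v)\big)\qquad\text{for all }v\in W^k.\tag{12}$$

**Proof.** Choose $z_1,\dots,z_l\in S$ which are unisolvent for the restrictions of $\Pi$ to $S$. By continuity there are relative neighbourhoods $A_i\subset S$ of the $z_i$ and a constant $c'$ such that $\sup_S|\pi|\le c'\max_i|\pi(x_i)|$ for all $\pi\in\Pi$ and all $x_i\in A_i$. Let $\eta=\min_i\mu(A_i)>0$.

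If $d_{TV}(\mu,\mu')\le\eta/2$, Hoeffding's inequality shows that each $A_i$ contains at least $n\eta/4$ sample points, except with probability $le^{-n\eta^2/8}$. In that case $\sup_S\pi^2\le(4c'^2/\eta)\|\pi\|_n^2$ for all $\pi\in\Pi$. Apply this to the polynomial in (6) for $C=[0,1]^d$. □

**Lemma 4** *Let $X_1,\dots,X_n$ be independent with law $\mu$ on $[0,1]^d$, and let $\lambda\le1$ and $B\ge2$. Except with probability*
$$3\exp\big(c\lambda^{-d/(2k)}\log B-n/(288B^2)\big),$$
*every $v\in W^k$ with $\|v\|_n\le1$ and $\lambda J^2(v)\le1$ satisfies $\int(T_Bv)^2d\mu\le9$.*

**Proof.** We use two results from Györfi et al. (2002). By their Theorem 11.2, a class $\mathcal F$ of functions bounded by $B$ satisfies
$$\mathbf P\{\exists f\in\mathcal F:\|f\|_{L_2(\mu)}>2\|f\|_n+1\}\le3\,\mathbf E\mathcal N_2(\sqrt2/24,\mathcal F,X_1^{2n})\,e^{-n/(288B^2)},$$
where $\mathcal N_2$ is the covering number in the empirical $L_2$ norm of $2n$ points. By their Theorems 9.4 and 9.5, the truncations at $B$ of a linear space $V$ have an empirical $L_2$ cover of radius $1/40$ and size at most $B^{c(\dim V+1)}$.

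For $2n$ given points take $\kappa=n\lambda/1600$. Let $V$ be spanned by the eigenvectors of $H$ with eigenvalue above $1/2$. Then $\dim V\le2\operatorname{tr}H\le c\lambda^{-d/(2k)}$. For $y=(v(x_i))_i$ with $\lambda J^2(v)\le1$,
$$\tfrac12\operatorname{dist}(y,V)^2\le y^T(I-H)y\le\kappa J^2(v)\le n/1600 .$$
So $v$ is within empirical distance $1/40$ of $V$. Since $1/20<\sqrt2/24$, the assertion follows with $\mathcal F=\{T_Bv:\lambda J^2(v)\le1\}$. □

For the last lemma let $k\ge2$ and $0<\rho\le1/4$. Let $U$ be so large that $\ell=U^{-1/(k-1)}\le\rho/(2k)$. With $q=\lceil(U^2/\rho)^{1/(2k-1)}\rceil$ put
$$Z=[\rho,2\rho]\times[0,1]^{d-1},\qquad G=\{0,\ell,\dots,(k-1)\ell\}\times\Big\{0,\tfrac1{kq},\dots,1-\tfrac1{kq}\Big\}^{d-1}.$$
We write $\operatorname{av}_Z$ and $\operatorname{av}_G$ for uniform averages.

**Lemma 5** *For all $v\in W^k$,*
$$\operatorname{av}_Zv^2\le c\rho^{2k-2}\big(U^2\operatorname{av}_Gv^2+\rho J^2_{[0,1]^d}(v)\big).$$

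**Proof.** By density we may assume that $v$ is smooth. Fix $x'\in[0,1]^{d-1}$ and interpolate $v(\cdot,x')$ at $0,\ell,\dots,(k-1)\ell$ by a polynomial of degree less than $k$. On $[0,2\rho]$ the Lagrange basis is bounded by $(2\rho)^{k-1}U$. By Rolle's theorem, each derivative of order less than $k$ of the interpolation error has a zero in $[0,2\rho]$. So the error there is at most $(2\rho)^{k-1}\int_0^{2\rho}|\partial_1^kv|$. Consequently
$$\operatorname{av}_Zv^2\le c\rho^{2k-2}\Big(U^2\sum_{i=0}^{k-1}\int v(i\ell,x')^2dx'+\rho J^2_{[0,1]^d}(v)\Big).$$

Divide $\{i\ell\}\times[0,1]^{d-1}$ into $q^{d-1}$ faces of side $1/q$. Each face carries a tensor grid of $k^{d-1}$ points of $G$, and the values on this grid control any $\pi\in\Pi$ on the face. Apply (6) to the cube of side $1/q$ erected on each face, and sum:
$$\int v(i\ell,x')^2dx'\le c\big(\operatorname{av}_Gv^2+q^{1-2k}J^2_{[0,1]^d}(v)\big).$$
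Since $U^2q^{1-2k}\le\rho$, the lemma follows. □

**Proof of Theorem 1.** Fix $\epsilon\in(0,1)$.

*In the first step of the proof* we decompose the response. Choose $g\in C_c^\infty(\mathbb R^d)$ with $\int|g-m(t,\cdot)|^2d\mu_t\le\epsilon$. By (A3) choose $\sigma$ with $\mathbf E\{Y_s^2I_{\{|Y_s|>\sigma\}}\}\le\epsilon$ for all $s$. For $s=t_j$, $j\in I_N(t)$, put
$$Y'=Y_sI_{\{|Y_s|\le\sigma\}},\qquad\xi=Y'-\mathbf E\{Y'|X_s\},\qquad\zeta=Y_s-g(X_s)-\xi .$$
Then $\mathbf E\zeta^2\le\epsilon+\int|m(s,\cdot)-g|^2d\mu_s$. By (A3) and Jensen's inequality, the variables $|m(s,X_s)-g(X_s)|^2$ are uniformly integrable. So for some $B_0$ not depending on $s$,
$$\int|m(s,\cdot)-g|^2d\mu_s\le\epsilon+B_0\delta+\int\min\{|m(s,\cdot)-g|^2,B_0\}\,d\mu_t .$$
By (A4) the last integral has limit at most $\epsilon$ as $s\to t$. Also $\delta\to0$, $\bar\lambda\to0$ and $n\lambda^{d/(2k)}\to\infty$. Hence for large $N$ every frame in $I_N(t)$ satisfies the assumptions of Lemma 2 with $\mathcal R\le5\epsilon$, and $\sup|g|\le\beta$. By convexity,
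$$R_N(t)\le2\epsilon+2\max_{j\in I_N(t)}\mathbf E\int|T_\beta f_j-g|^2d\mu_t .$$
Fix such a $j$ and put $u=f_j-g$. Then $|T_\beta f_j-g|^2\le\min\{u^2,4\beta^2\}$. All bounds below are uniform in $j$.

*In the second step of the proof* we deal with the drift. Apply Lemma 3 with $\mu=\mu_t$, and let $\Omega$ be the event (12) for frame $j$. By (S), $\beta^2\mathbf P(\Omega^c)\to0$. On $\Omega$,
$$\sup_Su^2\le c_\mu\mathcal E/\lambda,\qquad\sup_S\Lambda\le c_\mu/(n\lambda).\tag{13}$$
The measure $\mu_t-\mu_t\wedge\mu_{t_j}$ is concentrated on $S$ and has mass at most $\delta$. Thus
$$\mathbf E\int|T_\beta f_j-g|^2d\mu_t\le o(1)+\delta\min\{4\beta^2,cc_\mu\epsilon/\lambda\}+T,$$
where
$$T=\mathbf E\Big\{I_\Omega\int_S\min\{u^2,4\beta^2\}\,d\mu_{t_j}\Big\}.$$
By (C2), for every $\epsilon'>0$ there is a finite $C(\epsilon')$ such that the middle term is at most $4\epsilon'+cc_\mu C(\epsilon')\epsilon$ for all $N$.

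*In the third step of the proof* we bound $T$ in case (a). Let the minimum in (C1) be at most $\Theta n$, and take any $a\ge\max\{1,c_\mu\Theta\}$. If $n\lambda\ge c_\mu/a$, then (13) and (9) give $T\le c(1+a)^2\epsilon$.

Otherwise $\lambda^{-1}>\Theta n$, so that $\beta^{2-d/k}\lambda^{-d/(2k)}\le\Theta n$. Raising this to the power $1+r=2k/(2k-d)$ gives
$$\beta^2(n\lambda)^{-r}/n\le\Theta^{1+r}.$$
Moreover $1\le c_\mu^r(an\lambda)^{-r}$ in this case. By (9) and (10),
$$T\le c(1+a)^2\epsilon+4\beta^2\mathbf P\{\Lambda(X)>a\}\le c(1+a)^2\epsilon+c\,c_\mu^r\,\Theta^{1+r}a^{-r}.$$
The last bound therefore holds in both cases. Let $N\to\infty$, then $\epsilon\to0$, and then $a\to\infty$ and $\epsilon'\to0$. This proves (a).

*In the fourth step of the proof* we bound $T$ in case (b). Put $B=2\beta/\sqrt\epsilon$ and $v=u/\sqrt{\mathcal E+\epsilon}$. Then $\|v\|_{n_j}\le1$, $\lambda J^2(v)\le1$ and $\min\{u^2,4\beta^2\}\le(\mathcal E+\epsilon)(T_Bv)^2$. Lemmas 2 and 4 give
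$$T\le c\epsilon+12\beta^2\exp\big(c\lambda^{-d/(2k)}\log B-\epsilon n/(1152\beta^2)\big).$$
By (4), both $\lambda^{-d/(2k)}\log B$ and $\log\beta$ are $o(n/\beta^2)$. So the last term tends to zero, and (b) follows. □

**Proof of Theorem 2.** Concavity gives $\omega(a_2h)\le\max\{1,a_2\}\omega(h)$, so (ii) implies (i) by Theorem 1. Suppose that (ii) fails. We construct a field which is small on the support of the design, but whose observed values mostly agree with those of a large smooth function $\psi$. The spline will follow $\psi$.

Fix $\varphi\in C_c^\infty((-1,2)^d)$ with $\varphi(x)=x_1^{k-1}$ on $[0,1]^d$. The number $\rho\le1/4$, depending only on $d$ and $k$, is fixed in the last step. Let $\tilde\varphi\in C_c^\infty((-1,2)^d)$ equal $\varphi$ on $[0,\rho/2]\times[0,1]^{d-1}$ and vanish on $Z$. Put
$$\alpha=1/(1+J^2(\tilde\varphi)),\qquad\theta=(d-1)/(2k-1).$$
Since $d<2k$, we have $\theta<1$ and $2k\theta/d<1$.

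*In the first step of the proof* we select a subsequence of $N$, a time $t$, and numbers $b\le\beta$, $\eta>0$ and $M\in\{1,2^d,3^d,\dots\}$. Along the subsequence they will satisfy, for some $c_*>0$,
$$b\to\infty,\quad\eta\to0,\quad\inf\eta b^2>0,\quad\lambda b^2M^{2k/d}\to0,\quad n/(Mb^{2\theta})\ge\beta^{c_*}.\tag{14}$$

Case I: (C1) fails. Take a subsequence along which the minimum in (C1), divided by $n$, tends to infinity. Put
$$t=0,\qquad b=\min\{\beta,\sqrt n\},\qquad M=\lceil(n/b^2)^{1/d}\rceil^d,\qquad\eta=\alpha M/n .$$
Then $n/b^2\le M\le2^dn/b^2$, and
$$\big(\lambda b^2(n/b^2)^{2k/d}\big)^{d/(2k)}=\max\big\{n\lambda^{d/(2k)}\beta^{d/k-2},\ (n\lambda)^{d/(2k)}\big\}\to0 .$$
Also $n/(Mb^{2\theta})\ge2^{-d}b^{2-2\theta}$, and by (S) $b$ exceeds a positive power of $\beta$. So (14) holds for large $N$.

Case II: (C1) holds and (C2) fails. Take a subsequence with $\beta^2\delta\ge\epsilon_0>0$ and $\delta/\lambda\to\infty$. Choose $\tau\in(0,1]$ with $12\tau c_2/(c_1a_1)\le\alpha$, and put
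$$b^2=\epsilon_0/\delta,\qquad M=1,\qquad\eta=\tau\delta/4 .$$
Then $\lambda b^2\to0$. By Remark 1, $b^{2\theta}\le\lambda^{-\theta}\le n^{2k\theta/d}$ for large $N$, and (14) follows from (S).

For each $N$, the times at distance at least $1/(4N)$ from all $t_j$ form a set of measure $1/2$. Hence some $t$ has this property for infinitely many $N$ of the subsequence, and we keep only those. Then at most $6\tau Nh$ frames satisfy $|t_j-t|<\tau h$. By (3),
$$\sum_{j:|t_j-t|<\tau h}W_j(t)\le\alpha .\tag{15}$$

*In the second step of the proof* we define the model. Fix disjoint open cubes $B_1,B_2,\dots\subset(0,1)^d$. To $B_\nu$ we assign a mass $w_\nu>0$ and then an index $N_\nu$ from the subsequence, recursively in $\nu$. We write $n_\nu,\beta_\nu,h_\nu,\eta_\nu$ for the values at $N_\nu$. Choose
$$w_\nu\le2^{-\nu-1}\big/\max\{1,\ n_i\beta_i^2\ (i<\nu)\}.$$
Then choose $N_\nu>N_{\nu-1}$ so large that $\eta_\nu\le w_\nu$, $\eta_\nu\le\eta_{\nu-1}/2$ and $h_\nu\le h_{\nu-1}/2$, and that the statements made below "for large $N$" hold. These statements involve only quantities that have already been chosen.

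With $N=N_\nu$, divide $B_\nu$ into $M$ congruent cells $C=x_C+\Delta\cdot(-1,2)^d$. Put $A=b\rho^{1-k}$ and $U=2^\nu k^{k-1}A$. For large $N$, Lemma 5 applies with this $U$. Define
$$G_C=x_C+\Delta G,\qquad Z_C=x_C+\Delta Z,\qquad\psi_C(x)=A\varphi\big((x-x_C)/\Delta\big),$$
and define $\tilde\psi_C$ from $\tilde\varphi$ in the same way. Let $G^\nu,Z^\nu,\psi_\nu,\tilde\psi_\nu$ be the unions and sums over the cells. Then
$$0\le\psi_\nu=\tilde\psi_\nu\le2^{-\nu}\ \text{ on }G^\nu,\qquad\psi_\nu\ge b\ \text{ and }\ \tilde\psi_\nu=0\ \text{ on }Z^\nu .$$
The function $m=\sum_\nu T_{2^{-\nu}}\tilde\psi_\nu$ is continuous and bounded by one. It equals $\tilde\psi_\nu$ on $G^\nu\cup Z^\nu$. Set $Y_s=m(X_s)$.

For every $\nu$, let $\mu_s$ spread mass $w_\nu$ uniformly on $G^\nu$ and mass $\eta_\nu\chi_\nu(s)$ uniformly on $Z^\nu$. The remaining mass is placed at the origin. In Case I, $\chi_\nu\equiv1$. In Case II, $\chi_\nu(s)$ is one for $|s-t|\le\tau h_\nu/2$, zero for $|s-t|\ge\tau h_\nu$, and linear in $|s-t|$ in between.

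We check (5) in Case II. Let $x=|s-s'|>0$. Then
$$d_{TV}(\mu_s,\mu_{s'})\le\sum_\nu\eta_\nu|\chi_\nu(s)-\chi_\nu(s')|.$$
The terms with $h_\nu\le x$ are dominated by a geometric series with sum at most $\omega(x)/2$. The other terms, as functions of $|s-t|$, vary on non-overlapping intervals with slopes $\omega(h_\nu)/(2h_\nu)\le\omega(x)/(2x)$. Together they also contribute at most $\omega(x)/2$.

*In the third step of the proof* we analyse one frame. Fix $\nu$, let $N=N_\nu$, and write $\psi=\psi_\nu$, $w=w_\nu$ and $f=f_j$. Call a cell *hit* if $Z_C$ contains a point of frame $j$, and let $\alpha_j$ be the probability that a given cell is hit. In Case I, $\alpha_j\le n\eta/M=\alpha$. In Case II, $\alpha_j=0$ unless $|t_j-t|<\tau h$. By (15), in both cases
$$\sum_jW_j(t)\alpha_j\le\alpha .\tag{16}$$

Let $\Omega$ be the event that no point of the frame lies in $\bigcup_{i>\nu}B_i$. The choice of the masses gives $\mathbf P(\Omega^c)\le\beta^{-2}$. On $\Omega$ the function
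$$g=\sum_{i<\nu}\tilde\psi_i+\sum_{C\text{ hit}}\tilde\psi_C+\sum_{C\text{ not hit}}\psi_C$$
interpolates the data, so that
$$\|f-m\|_n^2+\lambda J^2(f)\le\lambda J^2(g).\tag{17}$$
Put $e_0=MA^2\Delta^{d-2k}\ge b^2$. Then $J^2(\psi)=ce_0$, and $\sum_{i<\nu}J^2(\tilde\psi_i)\le e_0$ for large $N$. Hence
$$\mathbf EJ^2(g)\le ce_0\big(1+\alpha_jJ^2(\tilde\varphi)\big).$$

Call a cell *good* if every point of $G_C$ occurs at least $nw/(2M|G|)$ times in the frame. Since $\psi=m$ on $G^\nu$, inequality (17) gives on $\Omega$
$$\frac1M\sum_{C\text{ good}}\operatorname{av}_{G_C}(f-\psi)^2\le\frac2w\|f-m\|_n^2\le\frac{2\lambda}wJ^2(g).$$
Apply Lemma 5, rescaled, to $f-\psi$ in each good cell. On $\Omega$ we have $J^2(f-\psi)\le2J^2(g)+ce_0$. Using $\rho^{2k-2}A^2=b^2$, we obtain
$$\mathbf E\Big\{\frac{I_\Omega}M\sum_{C\text{ good}}\operatorname{av}_{Z_C}(f-\psi)^2\Big\}\le cb^2\big(1+\alpha_jJ^2(\tilde\varphi)\big)\Big(\frac{U^2\lambda M\Delta^{d-2k}}w+\rho\Big).$$
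The last fraction equals $\lambda b^2M^{2k/d}$ times a factor not depending on $N$. By (14) it is at most $\rho$ for large $N$.

By Chernoff's inequality, a cell fails to be good with probability at most $|G|\exp(-nw/(8M|G|))$. Here $|G|=k(kq)^{d-1}=O(b^{2\theta})$. By (14) this probability is at most $1/(4\beta^2)$ for large $N$. Truncation is 1-Lipschitz and $|T_\beta f-T_\beta\psi|\le2\beta$. Therefore
$$\mathbf E\operatorname{av}_{Z^\nu}(T_\beta f_j-T_\beta\psi)^2\le c_0\rho b^2\big(1+\alpha_jJ^2(\tilde\varphi)\big)+5,\tag{18}$$
where $c_0$ depends only on $d$ and $k$.

*In the fourth step of the proof* we average over time. Take $\rho=\min\{1/4,1/(16c_0)\}$. By convexity, (16) and (18),
$$\mathbf E\operatorname{av}_{Z^\nu}\big(\hat m_N(t,\cdot)-T_\beta\psi\big)^2\le2c_0\rho b^2+5\le b^2/4$$
for large $N$. This does not involve the joint distribution of the frames. On $Z^\nu$ we have $T_\beta\psi\ge b$ and $m=0$. The triangle inequality in $L_2$ gives
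$$\mathbf E\operatorname{av}_{Z^\nu}\big(\hat m_N(t,\cdot)-m\big)^2\ge b^2/4 .$$
Thus $R_{N_\nu}(t)\ge\eta b^2/4$, which is bounded away from zero by (14). □

**Proof of Theorem 3.** Constants may now depend on the quantities listed in the theorem. Write $m_j=m(t_j,\cdot)$ and $F_j=T_\beta f_j$. The assumption in (a) implies
$$\int F\,d\mu_t\le D\int F\,d\mu_{t_j}+\delta\sup_{[0,1]^d}F\qquad(F\ge0).\tag{19}$$
Apply Lemma 2 with $g=m_j$, $\zeta=0$ and $a=1$. Since $n\lambda\ge1$ and $|F_j-m_j|\le3L$, inequalities (9), (10) and (19) give
$$\mathbf E\int|F_j-m_j|^2d\mu_t\le c\big(\lambda+n^{-1}\lambda^{-d/(2k)}+\delta\big).\tag{20}$$
Together with (B2) and convexity this proves the first bound.

For independent frames, (3) shows that the integrated variance of $\hat m_N(t,\cdot)$ is at most $c/(Nh)$ times the right side of (20). In view of (19) and (B2), it remains to show that
$$\int|\mathbf EF_j-m_j|^2d\mu_{t_j}\le c\lambda.\tag{21}$$
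Condition on the design and on an independent point $X$ with law $\mu_{t_j}$. Suppose that $\Lambda=\Lambda(X)\le1$. Then $f_j(X)=\sum_iv_iY_i$, where the weights $v_i$ depend only on the conditioning variables. We have $\sum_iv_i^2\le\Lambda$, because $f(X)^2\le\Lambda Q(f)\le\Lambda\sum_iy_i^2$ for all data $y$.

Write $f_j(X)=f^0(X)+V$, where $f^0$ is the fit to the noiseless values $m_j(X_i)$. Conditionally, $V$ is centred, and $\mathbf E|V|^p\le c\Lambda^{p/2}$ by (B3) and the Marcinkiewicz–Zygmund inequality. Since $\beta=2L$,
$$\big|T_\beta(m_j(X)+V)-m_j(X)-V\big|\le L^{1-p}|V|^p .$$
So the squared conditional bias of $F_j(X)$ is at most $2|f^0(X)-m_j(X)|^2+c\Lambda^p$. If $\Lambda>1$, it is at most $9L^2$. By Jensen's inequality, (9) with $\sigma=0$, and (10), the left side of (21) is at most
$$c\lambda+c\,\mathbf E\min\{\Lambda,1\}^p\le c\lambda+\frac cn\int_0^1a^{p-2-r}\,da\le c\lambda,$$
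because $p>1+r$. This proves (a).

For the upper bounds in (b) take $\delta=0$. In general choose $\lambda=n^{-2k/(2k+d)}$ and $a_1h=1/N$. For independent frames choose $\lambda=\min\{1,r_{n,N}+1/n\}$ and $a_1h=\lambda^{1/(2\gamma)}$.

The lower bounds follow the standard pattern. Let all $\mu_s$ be uniform, and let the noise be Gaussian with a small fixed variance. The fields $0$ and $c\min_j|s-t_j|^\gamma$ generate the same data, which gives the bound $cN^{-2\gamma}$.

Next fix $0\ne\phi\in C_c^\infty((0,1)^d)$ and $q\in\mathbb N$, and consider the fields
$$c\,q^{-k}\chi(s)\sum_{z\in\{0,\dots,q-1\}^d}\epsilon_z\,\phi(qx-z),\qquad\epsilon_z=\pm1 .$$
Here either $\chi\equiv1$, or $\chi(s)=(1-s/h_0)_+$ with $h_0=q^{-k/\gamma}$. For small $c$ these fields satisfy (B1) and (B2). If the Kullback–Leibler divergence caused by changing one sign is bounded by a constant, Assouad's lemma (Tsybakov (2009), Theorem 2.12) bounds the minimax risk at $t=0$ from below by $cq^{-2k}$.

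For dependent frames take $\chi\equiv1$ and let all frames be the same sample. The divergence is at most $cnq^{-2k-d}$, and $q=\lceil n^{1/(2k+d)}\rceil$ gives the claim.

For independent frames take the second $\chi$ and $q=\lceil(nN)^{1/(2k+d+k/\gamma)}\rceil$. If $Nh_0\ge1$, the divergence is at most $cnNh_0q^{-2k-d}\le c$. If $Nh_0<1$, then $q^{-2k}<N^{-2\gamma}$, and the bound $cN^{-2\gamma}$ already suffices. □

## References

[1] Brenner, S. C. and Scott, L. R. (2008). *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer, New York.

[2] Brock, T. and Nagler, T. (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

[3] Duchon, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. *Lecture Notes in Mathematics* **571**, 85–100.

[4] Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* **64**, 76–102.

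[5] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[6] Kohler, M. and Krzyżak, A. (2001). Nonparametric regression estimation using penalized least squares. *IEEE Transactions on Information Theory* **47**, 3054–3058.

[7] Kohler, M. and Krzyżak, A. (2010). Nonparametric estimation of non-stationary velocity fields from 3D particle tracking velocimetry data. Preprint, Technische Universität Darmstadt, December 3, 2010.

[8] Kohler, M., Krzyżak, A. and Schäfer, D. (2002). Application of structural risk minimization to multivariate smoothing spline regression estimates. *Bernoulli* **8**, 475–489.

[9] Lüthi, B., Tsinober, A. and Kinzelbach, W. (2005). Lagrangian measurement of vorticity dynamics in turbulent flow. *Journal of Fluid Mechanics* **528**, 87–118.

[10] Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

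[11] Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

[12] Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research* **16**, 3475–3486.

[13] Shang, Z. and Cheng, G. (2017). Computational limits of a distributed algorithm for smoothing spline. *Journal of Machine Learning Research* **18**. arXiv:1512.09226.

[14] Steinwart, I., Hush, D. and Scovel, C. (2009). Optimal rates for regularized least squares regression. *Proceedings of the 22nd Conference on Learning Theory*, 79–93.

[15] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[16] Vogt, M. (2012). Nonparametric regression for locally stationary time series. *Annals of Statistics* **40**, 2601–2633.

[17] Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *Journal of Machine Learning Research* **16**, 3299–3340.
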